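# The local power of matrix-free tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient test is attractive because it needs no information matrix. We determine what it costs to do without that matrix when there are many nuisance parameters. The model is normal linear regression with independent standard normal covariates, a fixed number of tested coefficients, and $q$ nuisance coefficients, with $q$ proportional to the sample size. We consider all tests that read the data a fixed number $K$ of times, in the same order, and store $o(q^2)$ bits. Their exact maximin power under Pitman alternatives is obtained for every bound on the signal-to-noise ratio. It is given by $2K$ sweeps of a scalar integral equation, $K$ in the reading order and $K$ in the reverse order. A statistic of gradient form attains it with $O(q\log^2q)$ bits. Comparisons with the likelihood ratio, Wald, score and gradient tests follow.

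## 1 Introduction

The gradient statistic of Terrell (2002) is the inner product of the restricted score with the difference between the two maximum likelihood estimators. Lemonte and Ferrari (2012) expanded its distribution under Pitman alternatives. They compared the result with the expansions of Hayakawa (1975) and Harris and Peers (1980) for the likelihood ratio, Wald and score statistics, and found that none of the four tests is uniformly best. They recommended the gradient test because it avoids the information matrix.

That analysis keeps the dimension fixed, whereas the matrix is a serious burden only when it is large. One then wants to know how much local power *any* test can have if the matrix is never available, either in the statistic or in the fitting. This paper answers the question for regression with a Gaussian design.

Consider $n$ independent observations
$$
y_i=x_i^\top\theta+w_i^\top\psi+\sigma\xi_i,\qquad (x_i,w_i,\xi_i)\sim N(0,I_{q+f+1}),
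$$
where $\theta\in\mathbb R^q$ and $\sigma>0$ are nuisance parameters and $\psi\in\mathbb R^f$. We test $\mathcal H_0:\psi=0$ against $\mathcal H_{1n}:\psi=n^{-1/2}\epsilon$. Throughout, $f$ is fixed, $q\to\infty$ and $n/q\to\nu\in(0,\infty)$.

A *$K$-pass procedure* reads observations $1,\dots,n$ in this order, $K$ times. Between observations it keeps one of $2^B$ states. Each update is an arbitrary measurable function of the time, the state, the current observation and an independent random seed. The output is a function of the final state and the seed. We call the procedure *matrix-free* if $K$ is fixed and $B=o(q^2)$. No limit is placed on computing time.

To state the answer, let $\rho$ be the limit of $|\theta|^2/\sigma^2$, and put $s=1/\rho$ and $F(h)=h/(1+h)$. For $g:[0,1]\to[0,1]$, define the *sweep* $\mathcal Pg$ as the solution $\tilde g$ of
$$
\tilde g(t)=F\Big(s+\nu\int_0^t\tilde g+\nu\int_t^1g\Big),\qquad 0\le t\le1. \tag{1}
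$$
With $\mathcal Rg(t)=g(1-t)$, let
$$
e_K=e_K(\rho)=\int_0^1\big(\mathcal P^K\mathcal R\,\mathcal P^K0\big)(t)\,dt,\qquad e_K(0)=1. \tag{2}
$$
We prove that, on average over $\theta\sim N(0,\rho\sigma^2I_q/q)$, no matrix-free $K$-pass test is asymptotically better than a test based on one observation from $N(\epsilon,\sigma^2I_f/e_K)$. An explicit statistic attains this efficiency without knowledge of $\rho$ or $\sigma$.

The closest earlier results concern estimation of the whole coefficient vector. Sharan, Sidford and Valiant (2019) showed that, with at most $q^2/4$ bits, a very small error $\varepsilon$ requires at least of order $q\log\log(1/\varepsilon)$ observations. OpenAI (2026) obtained the order $q\log(1/\varepsilon)$ in the noiseless model. Dagan, Kur and Shamir (2019) proved quadratic memory bounds for solving linear systems in one pass. Celentano, Montanari and Wu (2020) found exact constants, but for the class of first order methods and for losses averaged over all coordinates.

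Results of this kind do not determine local power, because a procedure may devote its whole memory to the tested coefficients. Doing so helps: formula (2) contains $2K$ sweeps, although the data are read only $K$ times. We know of no earlier exact power envelope under a memory restriction of this type.

Section 2 contains the preliminaries and Section 3 the main theorem. Section 4 compares the envelope with the classical tests, and Section 5 treats a single pass.

## 2 Notation and preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\mathcal I$ for mutual information. As in Lemonte and Ferrari (2012), $G_{f,\lambda}$ is the distribution function of the squared length of a $N(\mu,I_f)$ vector, with $\lambda=|\mu|^2/2$.

The function $F$ is increasing, bounded and 1-Lipschitz on $[0,\infty)$. Hence (1) has a unique solution. By Gronwall's inequality, a function satisfying (1) with $\le$ lies below the solution, and one satisfying it with $\ge$ lies above. It follows that $\mathcal P$ is monotone in $g$ and $s$, and that $e_K$ is continuous and strictly decreasing in $\rho\ge0$.

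**Blocks.** Fix an integer $J>\nu$ and cut the sample into $J$ consecutive blocks of size $k$, so that $k/q\to\delta=\nu/J$. If $J$ does not divide $n$, we append ignored observations when proving bounds, and drop observations when constructing tests. Fewer than $J$ observations are affected.

From now on subscripts refer to blocks. Block $j$ has data $D_j=(X_j,W_j,y_j)$ and errors $\xi_j$. The other blocks are denoted by $D_{-j}$, and $X,W,y,\xi$ are the full arrays. Put
$$
A_j=(X_j^\top X_j-kI_q)/q,\qquad V_j=X_j^\top\xi_j .
$$
There are $L=KJ$ rounds, and round $l$ reads block $j(l)\equiv l\pmod J$. Let
$$
l^-=\{m:1\le m\le L,\ l-J<m<l\},\qquad l^+=\{m:l<m<l+J\}.
$$
For $1\le m\le L$ we have $m\in l^-$ if and only if $l\in m^+$. Define
$$
g_l=F\Big(s+\delta\sum_{m\in l^-}g_m\Big),\qquad l=1,\dots,L.
$$
Set $\phi_l=g_{l-J}$ for $L<l\le L+J$, and then
$$
h_l=s+\delta\sum_{m\in l^+}\phi_m,\qquad \phi_l=F(h_l),\qquad l=L,\dots,1.
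$$
Each group of $J$ steps, read as a step function, solves (1) with error at most $\delta$, since only the term of the current block is missing. The second recursion takes the blocks in reverse order. Gronwall's inequality therefore gives
$$
e_{K,J}:=J^{-1}\sum_{l=1}^J\phi_l\longrightarrow e_K\qquad(J\to\infty), \tag{3}
$$
uniformly in $\rho$. For $\rho=0$ all $g_l$ and $\phi_l$ are taken to be one.

**Conventions.** Until the end of the proof of Proposition 1 we assume
$$
\sigma=1,\qquad \psi=0,\qquad \theta\sim N(0,\rho I_q/q),\qquad \rho>0. \tag{4}
$$
Constants $C$ depend only on $\nu,\rho,K$, and $o(\cdot)$ refers to $q\to\infty$ with $J$ fixed. An event is *negligible* if its probability is exponentially small in $q$. Outside a negligible event,
$$
\|X\|^2\le Cq,\qquad \|X_jX_j^\top/q-I_k\|\le C\sqrt\delta,\qquad |\xi_j|^2\le2k,\qquad \|W_j\|^2\le 2k
$$
(Davidson and Szarek, 2001). We use these bounds freely inside expectations, because the variables involved have moments of polynomial growth in $q$.

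Conditionally on all the data, $\theta$ is normal, and
$$
N:=sq\,\theta-\sum_jV_j\sim N(0,\ sqI_q+X^\top X). \tag{5}
$$

**Protocols.** In round $l$ of a *protocol*, a message of $o(q^2)$ bits is written. It is a function of $D_{j(l)}$ and the earlier messages. A matrix-free procedure with a fixed seed yields a protocol, whose messages are its states at the ends of the blocks. Let $\mathcal G_l$ denote the first $l$ messages. Put $\mathcal F_l=\sigma(\theta,\mathcal G_l)$, with $\mathcal F_l=\sigma(\theta)$ for $l\le0$.

Parts (a) and (b) of the first lemma are standard in communication complexity.

**Lemma 1.** *For every protocol, every $l$ and every $j$, the following hold.*

*(a) Given $\mathcal F_l$, the blocks are independent. The conditional law of $D_j$ changes only in rounds that read block $j$.*

*(b) $\mathcal I(D_j;\theta\mid\mathcal G_l)\le Ck$.*

*(c) On an enlarged probability space there is a standard normal $k\times q$ matrix $\tilde X$, independent of $(\mathcal F_l,D_{-j})$, such that $(D_j,\tilde X)$ and $D_{-j}$ are independent given $\mathcal F_l$, and*
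$$
\Delta=(X_j^\top X_j-\tilde X^\top\tilde X)/q\quad\text{satisfies}\quad E\|\Delta\|_F^2=o(q).
$$

*Proof.* The data sets that produce given messages form a product set, with one factor for each block. A round changes only the factor of the block being read. Since the blocks are independent given $\theta$, this proves (a).

Given the earlier messages, each message is a function either of $D_j$ or of $D_{-j}$. By the chain rule, $\mathcal I(D_j;\theta,D_{-j}\mid\mathcal G_l)$ is therefore non-increasing in $l$. Its initial value is $\mathcal I(D_j;\theta)\le(k/2)\log(1+\rho)$, which proves (b).

Since $X_j$ is independent of $\theta$, we have $\mathcal I(X_j;\mathcal F_l)=o(q^2)$. Talagrand's (1996) inequality says that the squared quadratic Wasserstein distance from a law to the standard normal law is at most twice their relative entropy. Apply it to the law of $X_j$ given $\mathcal F_l$, and realize the coupling with independent auxiliary randomness. Then $E\|X_j-\tilde X\|_F^2=o(q^2)$, and the independence statements follow from (a). Finally,
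$$
q\|\Delta\|_F\le(\|X_j\|+\|\tilde X\|)\,\|X_j-\tilde X\|_F. \qquad\square
$$

**Lemma 2.** *For large $q$, every $\mathcal F_l$-measurable orthogonal projection $P$ of rank $k$ in $\mathbb R^q$ satisfies*
$$
E|PX_j^\top X_jN|^2\le Cq^2k^2 .
$$

*Proof.* Given $(D_j,\mathcal G_l)$, draw $k$ independent copies of $(\theta,D_{-j})$ from its conditional law. Let $\theta_r,N_r,P_r$ be the values in copy $r$, and let $Z$ be the $k\times k$ matrix with columns $\zeta_r=X_jN_r/q$.

Given the data of all the copies, these columns are independent centred normal vectors, by (5). Outside a negligible event their covariance matrices are at most $CI_k$. The usual net bound then gives $\|Z\|^2\le Ck$ outside a negligible event.

The unit sphere in the range of $P_r$ has a $1/2$-net of at most $5^k$ points, which we choose as a function of $(\theta_r,\mathcal G_l)$. Some point $t_r$ of the net satisfies $|P_rX_j^\top\zeta_r|\le2t_r^\top X_j^\top\zeta_r$. If $P^*$ is the projection on the span of $t_1,\dots,t_k$, then
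$$
\sum_{r=1}^k|P_rX_j^\top\zeta_r|^2\le4\|P^*X_j^\top Z\|_F^2\le4\|Z\|^2\|X_jP^*\|_F^2. \tag{6}
$$

The projection $P^*$ is determined by $\mathcal G_l$, the $\theta_r$ and $k$ net indices. The $\theta_r$ are independent given $(D_j,\mathcal G_l)$, so Lemma 1(b) yields
$$
\mathcal I(X_j;P^*)\le o(q^2)+k\,\mathcal I(D_j;\theta\mid\mathcal G_l)+k^2\log5\le Ck^2 .
$$
If $X_j$ and $P^*$ were independent, $\|X_jP^*\|_F^2$ would be conditionally chi-square with at most $k^2$ degrees of freedom. The variational inequality for relative entropy therefore gives
$$
\tfrac14E\|X_jP^*\|_F^2\le\mathcal I(X_j;P^*)+\tfrac12k^2\log2\le Ck^2 .
$$
Now take expectations in (6). Each term on its left has mean $E|PX_j^\top X_jN|^2/q^2$. $\square$

The next lemma shows that the messages leave the score $V_j$ uncertain in many directions. Let $\Sigma_l=\operatorname{Cov}(V_{j(l)}\mid\mathcal F_l)$, and obtain $Q_l$ from $\Sigma_l$ by setting its $k-1$ largest eigenvalues to zero. Outside a negligible event,
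$$
\|Q_l\|\le k^{-1}\operatorname{tr}\Sigma_l\le Cq. \tag{7}
$$

**Lemma 3.** *For every protocol, $1\le l\le L$ and large $q$,*
$$
E\operatorname{tr}Q_l\ge qk\,(1-g_l-C\sqrt\delta).
$$

*Proof.* Define $\tau_l\in[0,1]$ by $E\operatorname{tr}Q_l=qk(1-\tau_l)$. Fix $l$, and write $j=j(l)$ and $\bar V_i=E(V_i\mid\mathcal F_l)$. Let $P$ be an $\mathcal F_l$-measurable projection of rank $k$ whose range contains $\bar V_j$ and the $k-1$ leading eigenvectors of $\Sigma_l$. Then $E|(I-P)V_j|^2\le E\operatorname{tr}Q_l$. As $E|V_j|^2=qk$, we obtain
$$
qk\,\tau_l\le E|PV_j|^2. \tag{8}
$$

Put
$$
N'=sq\,\theta-\sum_{i\ne j}\bar V_i,\qquad \zeta=X_j(N'-V_j)/q,\qquad \Lambda=\frac{E|X_jN'|^2}{kq^2}.
$$
By Lemma 1(a), $N'-V_j=E(N\mid\mathcal F_l,D_j)$. Lemma 2 and Jensen's inequality give $E|PX_j^\top\zeta|^2\le Ck^2$.

We now take a convex combination, as in Blachman's (1965) proof of Stam's inequality. For $0\le\eta\le1$,
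$$
V_j=X_j^\top\{(1-\eta)\xi_j+\eta X_jN'/q\}-\eta X_j^\top\zeta+\eta X_j^\top(I_k-X_jX_j^\top/q)\xi_j .
$$
After applying $P$, the last two terms have mean square at most $C\delta qk$. For $i\ne j$, conditional independence gives $EV_j^\top\bar V_i=EV_j^\top V_i=0$. Also $EV_j^\top\theta=0$. The vector in braces thus has mean square $k\{(1-\eta)^2+\eta^2\Lambda\}$. Choosing $\eta=1/(1+\Lambda)$ and using (8),
$$
\tau_l\le F(\Lambda)+C\sqrt\delta. \tag{9}
$$

It remains to bound $\Lambda$. The cross terms vanish by the same conditional independence, so
$$
E|X_jN'|^2=skq^2+\sum_{i\ne j}E|X_j\bar V_i|^2 .
$$
If block $i$ has not been read, then $\bar V_i=0$. Otherwise let $m\in l^-$ be its latest round. Lemma 1(a) gives
$$
E|X_j\bar V_i|^2=E|X_jV_i|^2-E\operatorname{tr}(\Sigma_mX_j^\top X_j)\le qk^2-E\operatorname{tr}(Q_mX_j^\top X_j).
$$
Apply Lemma 1(c) to block $j$ at round $m$. By (7),
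$$
E\operatorname{tr}(Q_mX_j^\top X_j)=kE\operatorname{tr}Q_m+qE\operatorname{tr}(Q_m\Delta)=qk^2(1-\tau_m)+o(q^3).
$$
Hence $\Lambda\le s+\delta\sum_{m\in l^-}\tau_m+o(1)$. Together with (9), this gives
$$
(\tau_l-g_l)_+\le C\sqrt\delta+\delta\sum_{m<l}(\tau_m-g_m)_+
$$
for large $q$. Since $L\delta=K\nu$, the discrete Gronwall inequality completes the proof. $\square$

## 3 Main result

We first bound the information about $\psi$, and then construct a statistic that carries that much information. One recursion serves both purposes.

Let $w=Wc$ for a unit vector $c\in\mathbb R^f$, and let $w_j$ be its blocks. With $j=j(l)$, define
$$
\begin{aligned}
\beta_l&=\sum_{m\in l^-}a_m,\qquad z_l=1_{\{l\le J\}}w_j-X_j\beta_l &&(1\le l\le L+J),\\
a_l&=(1-\phi_l)(X_j^\top z_l+k\beta_l)/q &&(1\le l\le L).
\end{aligned} \tag{10}
$$
The corresponding variances, over the same ranges, are
$$
u_l=1_{\{l\le J\}}+\sum_{m\in l^-}v_m,\qquad v_l=\delta(1-\phi_l)^2u_l .
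$$
Gronwall's inequality gives $u_l\le C$.

### The information bound

Given a protocol, append $a_l$ to its $l$th message. More precisely, compute $a_l$ from the vectors already appended, round its coordinates to multiples of $1/q$, and replace it by zero if its length exceeds $q$. This takes $O(q\log q)$ bits and changes $a_l$ by $o(1)$ in mean square. The result is again a protocol, and $\mathcal F_l$, $\Sigma_l$ and $Q_l$ now refer to it.

Call a random vector $a$ *fresh given $\mathcal F$, with variance $v$*, if the expected squared Wasserstein distance between its conditional law and $N(0,vI_q/q)$ tends to zero. Equivalently, $a$ is within $o(1)$ in mean square of a $N(0,vI_q/q)$ vector independent of $\mathcal F$.

Freshness is additive in the following sense. Let $\mathcal F\subset\mathcal F'$, let $a$ be $\mathcal F'$-measurable and fresh given $\mathcal F$, and let $a'$ be fresh given $\mathcal F'$. Then $a+a'$ is fresh given $\mathcal F$, and the variances add. To see this, replace $a'$ by a normal vector independent of $\mathcal F'$, and recall that convolution does not increase Wasserstein distance.

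**Lemma 4.** *The vector $a_l$ is fresh given $\mathcal F_{l-1}$, with variance $v_l$. The vector $\beta_l$ is fresh given $(\mathcal F_{l-J},D_{j(l)})$, with variance $\sum_{m\in l^-}v_m$.*

*Proof.* We use induction on $l$, and write $j=j(l)$. By additivity, $\beta_l$ is fresh given $\mathcal F_{l-J}$. No round in $l^-$ reads block $j$, so $\beta_l$ is a function of $(\mathcal F_{l-J},D_{-j})$. By Lemma 1(a), further conditioning on $D_j$ leaves its law unchanged. This proves the second assertion.

If $l\le J$, then $(X_j,w_j)$ is independent of $\mathcal F_{l-1}$, and we set $\tilde X=X_j$. If $J<l\le L$, take $\tilde X$ from Lemma 1(c) at round $l-J$. This matrix is independent of $\mathcal F_{l-1}$, and $\beta_l$ remains fresh after further conditioning on $\tilde X$. Since $\|\Delta\|\le C$ outside a negligible event,
$$
E|\Delta\beta_l|^2\le Cq^{-1}E\|\Delta\|_F^2+o(1)=o(1).
$$
In both cases, up to $o(1)$ in mean square,
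$$
a_l=(1-\phi_l)(\tilde X^\top\tilde z+k\beta_l)/q,\qquad \tilde z=1_{\{l\le J\}}w_j-\tilde X\beta_l .
$$

The component of $(\tilde X^\top\tilde z+k\beta_l)/q$ along $\beta_l$ has mean square $O(1/q)$. Given $\mathcal F_{l-1}$ and $\tilde z$, its orthogonal component is $|\tilde z|/q$ times a standard normal vector in $\beta_l^\perp$. Freshness of $\beta_l$ implies $|\tilde z|/\sqrt q\to(\delta u_l)^{1/2}$ in mean square. The first assertion follows. $\square$

**Proposition 1.** *Under (4), let $M$ be the final state and the seed of a matrix-free $K$-pass procedure. Then*
$$
\limsup\ n^{-1}E\big[\{E(w^\top\xi\mid M)\}^2\big]\le e_K .
$$

*Proof.* It suffices to treat an arbitrary sequence of fixed seeds, since the bound is then uniform in the seed. Use the augmented protocol, and put $\gamma=\sum_{l\le L}a_l$ and
$$
Y=w^\top\xi+\gamma^\top N=sq\,\gamma^\top\theta+\sum_j(w_j-X_j\gamma)^\top\xi_j .
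$$
By (5), $\gamma^\top N$ has mean zero given the data. Therefore
$$
E\big[\{E(w^\top\xi\mid M)\}^2\big]=E\big[\{E(Y\mid M)\}^2\big]\le EY^2-E\operatorname{Var}(Y\mid\mathcal F_L). \tag{11}
$$

We begin with $EY^2$. The vector $\gamma$ depends only on the covariates, which are independent of $(\theta,\xi)$. Hence
$$
EY^2=sq\,E|\gamma|^2+\sum_jE|w_j-X_j\gamma|^2 ,
$$
and $E|\gamma|^2\to\sum_{l\le L}v_l$ by Lemma 4. Splitting $\gamma$ at the rounds that read block $j$ gives
$$
w_j-X_j\gamma=\sum_{l\le L:\ j(l)=j}(z_l-X_ja_l)+z_{L+j}.
$$
By the second part of Lemma 4, $E|z_l|^2=ku_l+o(q)$ and $E|X_j\beta_l|^2\le Ck$. The same statement gives $Ez_l^\top z_m=o(q)$ when $m<l$ and $j(m)=j(l)$, because $z_m$ is then determined by $(\mathcal F_{l-J},D_j)$. By (10), $z_l-X_ja_l$ differs from $\phi_lz_l$ by a vector of mean square at most $C\delta k$. Summing over the blocks,
$$
q^{-1}EY^2\le s\sum_{l\le L}v_l+\delta\sum_{l\le L}\phi_l^2u_l+\delta\sum_{l=L+1}^{L+J}u_l+C\sqrt\delta+o(1). \tag{12}
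$$

Next consider the conditional variance. By Lemma 1(a),
$$
\operatorname{Var}(Y\mid\mathcal F_L)=\sum_j\operatorname{Var}(w_j^\top\xi_j-\gamma^\top V_j\mid\mathcal F_L).
$$
Fix $j$, and let $m=L+j-J$ be its last round. The law of $D_j$ given $\mathcal F_L$ is its law given $\mathcal F_m$. Let $\gamma^*$ be an $\mathcal F_m$-measurable regression coefficient of $w_j^\top\xi_j$ on $V_j$ under this law. The $j$th variance is at least
$$
(\gamma-\gamma^*)^\top\Sigma_m(\gamma-\gamma^*)\ge|Q_m^{1/2}(\gamma-\gamma^*)|^2 .
$$
Now $\gamma-\gamma^*$ is an $\mathcal F_m$-measurable vector plus $\beta_{L+j}$. Replace $\beta_{L+j}$ by its independent normal approximation from Lemma 4. By (7) and the triangle inequality,
$$
\big\{E|Q_m^{1/2}(\gamma-\gamma^*)|^2\big\}^{1/2}\ge\big\{q^{-1}u_{L+j}E\operatorname{tr}Q_m\big\}^{1/2}-o(\sqrt q).
$$
Since $g_m=\phi_{L+j}$, Lemma 3 yields
$$
q^{-1}E\operatorname{Var}(Y\mid\mathcal F_L)\ge\delta\sum_{l=L+1}^{L+J}(1-\phi_l)u_l-C\sqrt\delta-o(1). \tag{13}
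$$

For $l\le L$ we have $\phi_l^2+h_l(1-\phi_l)^2=\phi_l$, and so $\delta\phi_l^2u_l=\delta\phi_lu_l-h_lv_l$. The difference between the main terms of (12) and (13) is thus
$$
\delta\sum_{l=1}^{L+J}\phi_lu_l-\sum_{m=1}^L(h_m-s)v_m=\delta\sum_{l=1}^J\phi_l=\nu e_{K,J}.
$$
The first equality follows by inserting the definition of $u_l$ and exchanging the sums. By (11), the upper limit in the proposition is at most $e_{K,J}+C\sqrt\delta$. Let $J\to\infty$ and use (3). $\square$

### The optimal statistic

We now drop assumption (4). With $j=j(l)$, define
$$
b_l=g_lX_j^\top y_j/q-(1-g_l)A_j\sum_{m\in l^-}b_m,\qquad l=1,\dots,L. \tag{14}
$$
This is a sequential form of approximate message passing (Donoho, Maleki and Montanari, 2009; Manoel et al., 2015). Its first pass corresponds to the on-line Bayesian learning of Opper (1996).

For each column $w$ of $W$, run (10) alongside (14), and let the corresponding coordinate of $U\in\mathbb R^f$ be
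$$
\sum_{l=1}^L\phi_lz_l^\top y_{j(l)}-q\sum_{l=L+1}^{L+J}\beta_l^\top b_{l-J}. \tag{15}
$$
Pairing the two recursions will have the effect of $K$ further passes. A similar doubling is familiar from Gauss quadrature for bilinear forms (Golub and Meurant, 2010).

The coefficients depend on $\rho$, which we estimate by moments from the first block, following Dicker (2014):
$$
\hat r=\frac{(|X_1^\top y_1|^2-q|y_1|^2)_+}{k^2},\qquad \hat\sigma^2=\frac{|y_1|^2}{k}-\hat r,\qquad \hat\rho=\frac{\hat r}{\hat\sigma^2}.
$$
No coefficient is needed before the end of that block. If $\hat\sigma^2\le0$, the output is arbitrary.

**Proposition 2.** *If $J\to\infty$ slowly enough, then $U,\hat\sigma,\hat\rho$, suitably rounded, can be computed in $K$ passes with $O(q\log^2q)$ bits and have the following property. Whenever $\psi=0$ and $|\theta|^2/\sigma^2\to\rho\in[0,\infty)$, the estimators $\hat\sigma$ and $\hat\rho$ are consistent and*
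$$
n^{-1/2}(U/\sigma,\ W^\top\xi)\Rightarrow(T,\ T+T'), \tag{16}
$$
*where $T\sim N(0,e_KI_f)$ and $T'\sim N(0,(1-e_K)I_f)$ are independent.*

*Proof.* First fix $J$, take $\sigma=1$, and use exact arithmetic and the true $\rho$. If $\rho=0$, then $U=W^\top y$ and (16) is immediate, so let $\rho>0$.

*Step 1: $U$ is the result of $K$ backward passes.* These passes are used only in the analysis. Put $d_l=b_{l-J}$ for $L<l\le L+J$. For $l=L,\dots,1$ put
$$
\bar d_l=\sum_{m\in l^+}d_m,\qquad d_l=\phi_lX_j^\top y_j/q-(1-\phi_l)A_j\bar d_l .
$$
Define residuals $\hat\xi_j=\phi_jy_j-(1-\phi_j)X_j\bar d_j$ for $1\le j\le J$.

Exchanging sums gives $\sum_{l\le L+J}\beta_l^\top d_l=\sum_{l\le L}a_l^\top\bar d_l$. For $l\le L$, the symmetry of $A_j$ gives
$$
q(\beta_l^\top d_l-a_l^\top\bar d_l)=\phi_l\beta_l^\top X_j^\top y_j-1_{\{l\le J\}}(1-\phi_l)w_j^\top X_j\bar d_l .
$$
Summing over $l$ shows that (15) equals $w^\top\hat\xi$. Hence $U=W^\top\hat\xi$.

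*Step 2: orthogonality.* Call a *word* any of the vectors
$$
\theta,\qquad A_{j_1}\cdots A_{j_r}\theta,\qquad A_{j_1}\cdots A_{j_{r-1}}V_{j_r}/q,
$$
where neighbouring indices are distinct. The last two are said to begin with $j_1$. We claim that, in probability, distinct words are asymptotically orthogonal, and that the squared lengths tend to $\rho$, $\rho\delta^r$ and $\delta^r$ respectively.

Independent Wishart matrices are asymptotically free (Voiculescu, 1991; Hiai and Petz, 2000). Also $q^{-1}\operatorname{tr}A_j\to0$ and $q^{-1}\operatorname{tr}A_j^2\to\delta$. Let $R$ and $R'$ be possibly empty products of the $A_j$ with neighbouring indices distinct. Freeness implies that $q^{-1}\operatorname{tr}(R^\top R')$ tends in probability to $\delta^r$ if both are the same product of $r$ factors, and to zero otherwise.

By rotation invariance we may take the direction of $\theta$ to be uniform. Concentration of quadratic forms, given $X$, shows that
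$$
\begin{aligned}
(R\theta)^\top R'\theta&=\rho\,q^{-1}\operatorname{tr}(R^\top R')+o_p(1),\\
q^{-2}(RV_j)^\top R'V_j&=q^{-1}\operatorname{tr}\{R^\top R'(A_j+\delta I_q)\}+o_p(1),
\end{aligned}
$$
and that all other inner products of words are $o_p(1)$. In the second line neither $R$ nor $R'$ ends in $A_j$, so the term containing $A_j$ tends to zero. The claim follows.

*Step 3: the size of the residuals.* Each $b_l$ or $d_l$ has a block $j$ and a coefficient $\kappa$, equal to $g_l$ or $\phi_l$. We show by induction that it equals $\kappa(k/q)\theta$ plus a combination of words beginning with $j$, and that the squared length of this combination tends to $\delta\kappa$.

In either recursion, the new vector is formed from a sum $\bar d$ of earlier ones. These come from distinct blocks other than $j$ and have coefficients $\kappa_i$, say. Moreover $\kappa=F(h)$, where $h=s+\delta\sum_i\kappa_i$. Put $\theta'=\theta-\bar d/h$. This vector contains no word beginning with $j$, and Step 2 gives
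$$
|\theta'|^2\to(s/h)^2\rho+(h-s)/h^2=1/h .
$$
Since $1-\kappa=\kappa/h$, the new vector is $\kappa\{(k/q)\theta+V_j/q+A_j\theta'\}$. The squared length of $\kappa(V_j/q+A_j\theta')$ tends to $\kappa^2\delta(1+1/h)=\delta\kappa$. This completes the induction.

At the last backward visit to block $j$ we have $\hat\xi_j=\phi_j(\xi_j+X_j\theta')$. By Step 2, $V_j^\top\theta'/q\to0$ and $\theta'^\top A_j\theta'\to0$. Thus both $|\hat\xi_j|^2/k$ and $\hat\xi_j^\top\xi_j/k$ tend to $\phi_j$, and
$$
|\hat\xi|^2/n\to e_{K,J},\qquad \hat\xi^\top\xi/n\to e_{K,J}. \tag{17}
$$
Under $\mathcal H_0$, the matrix $W$ is independent of $(\hat\xi,\xi)$. This proves (16) with $e_{K,J}$ in place of $e_K$.

*Step 4: estimation and rounding.* For general $\sigma$, Step 2 gives
$$
|X_1^\top y_1|^2/q^2\to\sigma^2\{\delta^2\rho+\delta(1+\rho)\},
$$
while $|y_1|^2/k\to\sigma^2(1+\rho)$. So $\hat\sigma$ and $\hat\rho$ are consistent, also when $\rho=0$. The coefficients are continuous in $\rho\ge0$. Using $\hat\rho$ therefore changes $\hat\xi$ by $o_p(\sqrt n)$, and leaves it a function of $(X,y)$.

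Each round of (10), (14) and (15) is a sum over the observations of one block. In total $O(q)$ numbers are stored. With probability tending to one, these numbers and the amplification of rounding errors are bounded by a power of $q$ depending on $J$. Hence $O(\log q)$ bits per number suffice.

For fixed $J$, these conclusions hold along every convergent sequence of values of $(\rho,\sigma)$. They are therefore uniform on compact subsets of $[0,\infty)\times(0,\infty)$. By (3) and a diagonal argument, $J$ may tend to infinity so slowly that (16) holds and the memory is $O(q\log^2q)$. $\square$

The vector $U/\hat\sigma^2$ plays the part of the restricted score. Following Terrell's construction, define
$$
\hat\psi=\frac{U}{n\,e_K(\hat\rho)},\qquad S_K=\frac{U^\top\hat\psi}{\hat\sigma^2}.
$$
The two propositions lead to the main result.

**Theorem 1.** *Let $K$ and $f$ be fixed, and let $n/q\to\nu\in(0,\infty)$.*

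*(i) Let $\rho>0$. For any sequence of matrix-free $K$-pass tests, possibly depending on $\rho$ and $\sigma$, let $\Pi_n(\epsilon)$ be the rejection probability at $\psi=n^{-1/2}\epsilon$, averaged over $\theta\sim N(0,\rho\sigma^2I_q/q)$. Every subsequence has a further subsequence along which $\Pi_n$ converges pointwise to the power function of a test based on one observation from $N(\epsilon,\sigma^2I_f/e_K)$.*

*(ii) The statistic $S_K$ uses $K$ passes and $O(q\log^2q)$ bits, and does not depend on $\rho$ or $\sigma$. If $|\theta|^2/\sigma^2\to\rho\in[0,\infty)$ and $n^{1/2}\psi\to\epsilon$, then*
$$
\Pr(S_K\le x)\to G_{f,\lambda}(x),\qquad \lambda=\frac{e_K(\rho)\,|\epsilon|^2}{2\sigma^2}.
$$

*Proof.* We may rescale so that $\sigma=1$. For given $\theta$, the log-likelihood ratio of the full data under $\mathcal H_0$ is $n^{-1/2}\epsilon^\top W^\top\xi-|\epsilon|^2/2+o_p(1)$. By (16) and Le Cam's third lemma (van der Vaart, 1998, Chapter 6), $T_n=n^{-1/2}U$ tends to $N(e_K\epsilon,e_KI_f)$ under the alternatives. This proves (ii).

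For (i), run the given test together with the procedure of Proposition 2. The combined procedure is matrix-free. Let $M$ be its final state and seed. Fix a unit vector $c$, and let $P_t$ be the joint law of $\theta$, the data and the seed when $\psi=n^{-1/2}tc$. The score of $M$ with respect to $t$ is
$$
\ell_t=E_t(n^{-1/2}w^\top\xi\mid M).
$$
A procedure applied to data from $P_t$ is another matrix-free procedure applied to the null data $y-n^{-1/2}tw$. Proposition 1 therefore gives $\limsup E_t\ell_t^2\le e_K$.

By the third lemma, the pair $(c^\top T_n-te_K,\ n^{-1/2}w^\top\xi)$ has the same limit under $P_t$ as under $P_0$. Let $\chi$ be its first coordinate, truncated at a fixed level. Since $\chi$ is a function of $M$,
$$
E_t(\ell_t-\chi)^2=E_t\ell_t^2-2E_t(n^{-1/2}w^\top\xi\,\chi)+E_t\chi^2 .
$$
Let first $n$ and then the truncation level tend to infinity. The last two expectations both tend to $e_K$. Hence $\ell_t-c^\top T_n+te_K\to0$ in $P_t$-probability, and in $P_0$-probability by contiguity.

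We may integrate this relation over bounded intervals of $t$. Indeed, $T_n$ is tight, $E_t\ell_t^2\le1$, and Hölder's inequality gives
$$
E_0|\ell_t|^{3/2}\le\{E_t(dP_0/dP_t)^4\}^{1/4}=\{E\exp(6t^2|w|^2/n)\}^{1/4},
$$
which is bounded on such intervals for large $n$. The log-likelihood ratio of $M$ at $\epsilon$ is therefore
$$
\epsilon^\top T_n-\tfrac12e_K|\epsilon|^2+o_p(1).
$$

Choose a subsequence along which the test function and $T_n$ converge jointly in law under $P_0$, to $(\varphi,T)$ say. By the third lemma,
$$
\Pi_n(\epsilon)\to E\big\{\varphi\exp(\epsilon^\top T-\tfrac12e_K|\epsilon|^2)\big\}.
$$
This is the power of the test $E(\varphi\mid T)$ when $T/e_K\sim N(\epsilon,I_f/e_K)$. $\square$

The theorem has a consequence that involves no averaging. Let $x_\alpha$ be the upper $\alpha$ point of $\chi_f^2$.

**Corollary 1.** *In the setting of Theorem 1, fix $\rho,b>0$ and $0<\alpha<1$. Consider matrix-free $K$-pass tests whose size over $|\theta|^2\le\rho\sigma^2$ is at most $\alpha+o(1)$. The largest possible upper limit of their minimum power over $|\theta|^2\le\rho\sigma^2$ and $|\epsilon|=b\sigma$ is*
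$$
1-G_{f,\lambda}(x_\alpha),\qquad \lambda=e_K(\rho)b^2/2 .
$$
*The test that rejects when $S_K>x_\alpha$ attains it for all $\rho$ and $b$ simultaneously.*

*Proof.* Apply Theorem 1(i) with $\rho'<\rho$. The distribution of $\theta$ then concentrates inside the ball, so the limiting test has size at most $\alpha$. Minimum power is at most the power averaged over $\theta$ and over the sphere $|\epsilon|=b\sigma$, up to $o(1)$. In the limit, the chi-square test maximizes this average by the Neyman–Pearson lemma. Let $\rho'\uparrow\rho$. Attainment follows from Theorem 1(ii), since $e_K$ is decreasing. $\square$

## 4 Power comparisons with the classical tests

Let $\nu>1$. When $\sigma$ is known, the likelihood ratio, Wald, score and gradient statistics coincide in this model. When it is unknown, all four are increasing functions of the usual $F$ statistic. With exact critical values, their limiting power is that of Theorem 1(ii) with $e_K$ replaced by $1-1/\nu$, whatever the value of $\theta$.

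For any $\nu>0$ and $\rho>0$, let $e_\infty$ be the root in $(0,1)$ of $e=F(s+\nu e)$. After averaging over $\theta$, the response has covariance $\sigma^2(I_n+\rho XX^\top/q)$ given the design. The Marchenko–Pastur law gives
$$
n^{-1}\operatorname{tr}(I_n+\rho XX^\top/q)^{-1}\to e_\infty .
$$
Thus $e_\infty$ is the efficiency available with unrestricted memory.

**Proposition 3.** *(a) For fixed $K$ and $\nu$, $e_K=O(1/\rho)$ as $\rho\to\infty$.*

*(b) For $\rho>0$, we have $e_K<e_\infty$ for every $K$, and $e_K\to e_\infty$ as $K\to\infty$.*

*(c) Let $\nu>1$, and let $\omega>0$ solve $\omega=\nu(1-e^{-\omega})$. If $\rho\to\infty$ and $K/\log\rho\to b$, then*
$$
e_K\to\begin{cases}0,&b<1/(2\omega),\\ 1-1/\nu,&b>1/(2\omega).\end{cases}
$$

*Proof.* Since $F(h)\le h$, Gronwall's inequality gives $\sup\mathcal Pg\le e^\nu(s+\nu\sup g)$. This proves (a).

If $\sup g<e_\infty$, then (1) rules out a first point at which $\mathcal Pg$ reaches $e_\infty$. If $g\ge a$ for a constant $a\le e_\infty$, comparison gives
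$$
\mathcal Pg\ge F(s+\nu a)\ge a. \tag{18}
$$
The iterates of $a\mapsto F(s+\nu a)$ increase from zero to $e_\infty$. This proves (b).

For (c), the definition of $\omega$ gives
$$
\nu\int_0^te^{\omega(1+u)}du+\nu\int_t^1e^{\omega u}du=e^{\omega(1+t)}. \tag{19}
$$
Put $s'=s/(\nu-1)$. By (19) and comparison, a bound $g(t)\le ae^{\omega t}-s'$ with $a\ge s'$ passes to $\mathcal Pg$ with $ae^\omega$ in place of $a$. The same holds for $\mathcal Rg$. Starting from $g=0$ and $a=s'$, we get $e_K\le s'e^{(2K+2)\omega}$. This proves the first limit.

For the second limit, choose $\nu'\in(1,\nu)$ whose root $\omega'$ satisfies $2b\omega'>1$. For small $x\ge0$ we have $F(\nu x)\ge\nu'x$. By (19) for $\nu'$, there is a constant $a_0\in(0,1-1/\nu)$ such that, for $a\le a_0$, a bound $g(t)\ge ae^{\omega't}$ passes to $\mathcal Pg$ with $ae^{\omega'}$ in place of $a$. The single reflection costs at most a factor $e^{\omega'}$, and $\mathcal P0\ge F(s)$.

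After $(\log\rho)/\omega'+O(1)$ sweeps, the function is therefore at least $a_0$. The number of remaining sweeps tends to infinity, so (18) gives $\liminf e_K\ge1-1/\nu$. Finally, $e_K<e_\infty\to1-1/\nu$. $\square$

For $\nu>1$ we can draw the following conclusions.

- For each $K$ there is a unique $\rho_K$ with $e_K(\rho_K)=1-1/\nu$. If $\rho<\rho_K$, the test based on $S_K$ has greater limiting local power than all four classical tests.
- If $\rho>\rho_K$, the classical tests have greater maximin local power than every matrix-free $K$-pass test.
- By Corollary 1 and part (a), no matrix-free test has non-trivial maximin local power over all $\theta\in\mathbb R^q$. Terrell's test does have such power. Its formula contains no matrix, but it cannot be computed by a matrix-free procedure.
- At a high signal-to-noise ratio, the classical power is recovered after about $(\log\rho)/(2\omega)$ passes. Any fixed fraction fewer leaves almost no local power. Here $q\to\infty$ first, and then $\rho\to\infty$.

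## 5 One-pass tests

For $K=1$, formula (2) reduces to two ordinary differential equations. Let $H'=F(H)$ with $H(0)=s$, so that
$$
H(t)+\log H(t)=s+\log s+t .
$$
Then
$$
e_1=m(\nu)/\nu,\qquad m'(t)=F\{m(t)+H(\nu-t)\},\qquad m(0)=0. \tag{20}
$$

A more obvious one-pass test correlates $W$ with the weighted prediction errors $g_jy_j-(1-g_j)X_j\sum_{i<j}b_i$. Step 3 of the proof of Proposition 2 shows that its efficiency, as $J\to\infty$, is
$$
e_{\rm pred}=\int_0^1\mathcal P0=\{H(\nu)-s\}/\nu .
$$
We compare the two efficiencies in two limits.

1. Let $\nu$ be fixed and $\rho\to\infty$. Linearizing $F$ gives $H(t)\sim se^t$ and $m(t)\sim se^\nu\sinh t$. Hence
$$
e_1\sim\frac{e^{2\nu}-1}{2\nu\rho},\qquad \frac{e_1}{e_{\rm pred}}\to\frac{e^\nu+1}{2}.
$$

2. Let $\rho\to\infty$ with $\nu=b\log\rho$, where $b>0$. Then
$$
e_1\to\min\{1,(2-1/b)_+\},\qquad e_{\rm pred}\to(1-1/b)_+ .
$$
To verify this, note that $H(t)=(t-\log\rho)_++o(\nu)$ for $t\le2\nu$. This gives the second limit. From $m'\le F\{m+H(\nu)\}$ we get $m(\nu)\le H(2\nu)-H(\nu)$, which is the required upper bound on $e_1$. From $m(1)\ge F\{H(\nu-1)\}$ and $m'\ge F(m)$ we get
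$$
m(\nu)+\log m(\nu)\ge\nu-1+\log F\{H(\nu-1)\}=\nu-(\log\rho-\nu)_++o(\nu),
$$
which gives the matching lower bound.

In the second limit, one-pass testing becomes possible at $n\approx\frac12q\log\rho$ and is fully efficient at $n\approx q\log\rho$. The test based on prediction errors only begins to have power at the latter sample size.

## 6 Discussion

In fixed dimension, avoiding the information matrix costs no first order local power. In the model studied here it has a first order cost, measured exactly by $e_K$. The expected information for the coefficients is a multiple of the identity, so the loss comes from being unable to keep the *observed* information.

The statistic $S_K$ is quadratic in $U$, so it can also be read as a score or Wald statistic. Its optimality comes from the pairing in (15). This requires the tested covariates to be named before the data are read, because each of them starts its own recursion.

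The proofs use Gaussian covariates, normal errors, a linear mean and a fixed number of restrictions. They give limits without rates. The envelope for generalized linear models, and for a number of restrictions growing with $q$, is not determined here.
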